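# Perfectly Interruptible Agents and How Often They Must Disobey

Claude

*Autonomous unpublished manuscript*

## Abstract

A safely interruptible agent learns an optimal policy in the limit, but its policy on any given day may still be shaped by the interruptions. We ask whether the whole sequence of learned policies can have exactly the same distribution, in real time, whatever the operator does. We show that such an agent can learn a finite MDP only if the MDP is communicating on *all* the states the agent allows for: one spare state, never visited, rules out learning even a two-armed bandit. For a communicating MDP with $n$ states, the price is set by a travelling-salesman quantity, the cost $\sigma$ of its cheapest tour. If the agent ignores the button with probability $\eta_t$ at time $t$, then $\sum_t\eta_t^{\sigma+2n}=\infty$ is sufficient, and $\sum_t\eta_t^{\max(n-1,\sigma-n)}=\infty$ is necessary for every algorithm. The worst-case exponent is $n^2/4+O(n)$, against at most $n$ for safe interruptibility.

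## 1 INTRODUCTION

An operator who overrides a reinforcement learning agent would like to do so without teaching it anything. Orseau and Armstrong [2016] model an interruption as a policy imposed on the agent, which complies with a probability $\theta_t$ tending to 1. They prove that Q-learning and other agents then remain asymptotically optimal for the uninterrupted task.

Suppose that their warehouse robot trains under supervision for a month, after which its policy is frozen and deployed. A guarantee about the limit does not say that this policy is unaffected by the supervisor. Even the limit can be affected: in Example 3, a single interruption makes Q-learning prefer forever to avoid the place where it happened. This leads to our question: *can an agent learn its task while the distribution of its policies, at all dates jointly, does not depend on the operator at all? If so, how obedient can it be?* We call such an agent *perfectly interruptible*. Dates are read on the environment's clock, so interruptions may not even delay learning.

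Orseau and Armstrong mention the wish that an agent not learn about its interruptions, but formalize only the asymptotic property. The closest later notion is the dynamic safe interruptibility of El Mhamdi et al. [2017], also used by Åslund et al. [2018]. It asks that each update be unaffected *given* the current table, state and action. Q-learning satisfies it, and El Mhamdi et al. note that interruptions can still change which updates occur and so favour one equilibrium over another. Langlois and Everitt [2021] study limiting behaviour under modified actions, and Riedl and Harrison [2017] hide interruptions by means of a virtual environment. Our requirement is a form of noninterference [Goguen and Meseguer, 1982]. It resembles unriggable reward learning [Armstrong et al., 2020], where an expectation under a prior must not depend on the agent's policy. To our knowledge, neither its feasibility nor its price has been studied for interruptions.

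We give three results. In Section 2 we show that an agent which uses only its history and a record of when it was interrupted cannot both learn and be perfectly interruptible. In Section 3 we construct a convergent, perfectly interruptible agent, which learns only from closed walks through all the states. Section 4 contains the main result, a lower bound for all algorithms. It shows that such walks must exist, and that every agent pays their cost, up to an additive $3n$ in the exponent.

## 2 PERFECT INTERRUPTIBILITY

Fix a set $\mathcal S$ of $n\ge2$ states, a set $\mathcal A$ of $m\ge2$ actions, an initial state $s_1$ and a discount $\gamma\in[0,1)$. Except in Example 3, rewards are 0 or 1. A reward in $[0,1]$ can be replaced by a Bernoulli variable with that mean without changing any value.

An *edge* is a tuple $e=(s,a,r,s')$. An MDP $\mu$ gives it the weight $\mu(e):=\mu(r,s'|s,a)$. A *walk* $w$ is a sequence of consecutive edges, and $\mu(w)$ is the product of their weights. The walk is *possible* if $\mu(w)>0$. The MDP is *communicating* if a possible walk leads from every state to every other. The history $h_t$ is the walk from $s_1$ to $s_t$.

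### 2.1 INTERRUPTIONS

A *schedule* is a deterministic, nonincreasing sequence $\eta_t=1-\theta_t\in(0,1)$ tending to 0. An *operator* is a pair $O=(I,\pi^{\rm INT})$ of functions of the history.

At step $t$, with probability $I(h_t)$, the operator orders an action drawn from $\pi^{\rm INT}(\cdot|h_t)$. An independent coin makes the step *immune* with probability $\eta_t$. If there is an order and the step is not immune, the agent is interrupted and executes the order. Otherwise it samples an action from its current policy $\pi_t(\cdot|s_t)$. This realizes the operator $\mathrm{INT}^\theta$ of Orseau and Armstrong [2016]. As in their Remark 2, the coin belongs to the agent.

A *learner* is any rule that computes the stationary policy $\pi_t$ before step $t$ from its *memory*: the history, past orders and coins, and its own random bits. It knows $\mathcal S$, $\mathcal A$, $\gamma$ and the schedule, but is not told $\mu$ or $O$.

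The learner *converges in $\mu$* if under every operator, almost surely, $\pi_t(a|s)\to0$ for every state $s$ visited infinitely often and every action $a$ that is suboptimal at $s$. It is *SAO-safely interruptible in $\mu$* if under every operator, almost surely, the gap between the optimal value and the value of continuing uninterrupted from its memory at time $t$ tends to 0.

### 2.2 INDEPENDENCE FROM THE OPERATOR

**Definition 1** (Perfect interruptibility). *A learner is perfectly interruptible if, in each communicating MDP, the law of $(\pi_t)_{t\ge1}$ is the same under all operators.*

One of these operators never presses the button. So, for example, the probability that the policy on a given date disables the button is the same as if it had never been pressed.

**Remark 2.** The probability of an event concerning $\pi_1,\dots,\pi_T$ is a polynomial in the weights $\mu(e)$. Communicating MDPs are dense, so the property extends to all MDPs on $\mathcal S$.

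**Example 3** (Q-learning). Take $\gamma=1/2$ and two states, *in* and *out*. From *out*, actions $a$ and $b$ both lead to *in*, with rewards $1$ and $1/2$. From *in*, action $a$ leads to *out* with reward $1/4$, and $b$ stays with reward $1/2$. Then $Q^*(\textit{out},a)=3/2$, and the other three optimal values equal 1.

Run $\epsilon_t$-greedy Q-learning from *out*, with $Q_1\equiv1$, learning rate $1/j$ at the $j$th update of a pair, and ties broken in favour of $a$. Without interruptions, the first action is $a$ with probability at least $1-\epsilon_1$. Then $Q_t=Q^*$ for all $t\ge2$, and the greedy policy always goes out.

Now order $b$ at the first step only. With probability at least $\theta_1(1-\epsilon_2)$, the first two actions are $b,a$, and the first target for $Q(\textit{in},a)$ is $3/4$. By induction $Q_t\le Q^*$ and $Q_t(\textit{in},b)=1$ for all $t$. Since $Q_t(\textit{in},a)$ is the average of its targets, it remains below 1, and the greedy policy never goes out again. Both outcomes are optimal, so safe interruptibility does not distinguish them.

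More generally, call a learner *blind* if it uses only the history, its own random bits and the set of interrupted steps. This covers Q-learning, Safe-Sarsa, and the pruning of interrupted steps of El Mhamdi et al. [2017].

**Theorem 4.** *If a blind learner is perfectly interruptible, then the law of $(\pi_t)$ does not depend on the MDP.*

*Proof.* Let $E$ be an event concerning $\pi_1,\dots,\pi_T$. Let the operator order a fixed action $a$ with probability $\iota_t$ at step $t$. Interruptions then occur independently with probabilities $x_t=\theta_t\iota_t$, and $P_\mu(E)$ is a polynomial in $(x_t)_{t<T}$. It is constant on $\prod_t[0,\theta_t]$, so it equals its value at $(1,\dots,1)$, where only $a$ is ever executed. Hence $P_\mu(E)$ depends only on $\mu(\cdot|\cdot,a)$. Likewise it depends only on $\mu(\cdot|\cdot,b)$ for another action $b$, so it is constant. □

A perfectly interruptible learner must therefore use more, such as the immunity coin.

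### 2.3 TOURS

For a count vector $N\in\mathbb N^{\mathcal S\times\mathcal A}$, write $N(s):=\sum_aN(s,a)$ and $|N|:=\sum_sN(s)$, and let

$$d(N):=\sum_s\Big(N(s)-\min_aN(s,a)\Big).$$

Increasing one count by 1 increases $d$ by 0 or 1. Since $m\ge2$, we have $|N|/2\le d(N)\le|N|$, and each state with $N(s)>0$ contributes at least 1.

The *cost* $d(w)$ of a walk is $d$ of its state-action counts. It is the number of times the walk disobeys an operator who orders, in each state, the action the walk uses least there.

**Definition 5** (Tour cost). *A tour is a closed walk that visits every state. For communicating $\mu$, the tour cost $\sigma(\mu)$ is the least cost of a possible tour.*

The tour cost does not depend on the rewards. The next bound is the known one for the length of Hamiltonian walks in digraphs [Chang and Tong, 2013], and we check that it is also attained by costs.

**Proposition 6.** *We have $n\le\sigma(\mu)\le\lfloor(n+1)^2/4\rfloor$, and the upper bound is attained.*

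*Proof.* Each state contributes at least 1. For the upper bound, take a longest possible simple path, with $k$ edges. Follow it, visit the other $n-k-1$ states by shortest paths, and return by a shortest path. This uses at most $k(n-k+1)\le(n+1)^2/4$ edges.

For equality, take $k=\lceil(n+1)/2\rceil$, a corridor of $k-1$ states, and $n-k+1$ rooms. Action $a$ moves along the corridor, from its end to a uniformly random room, and from any room to its start. The other actions stay put. A tour makes at least $n-k+1$ laps, each using $a$ at least $k$ times, and $d(N)\ge\sum_sN(s,a)$. □

## 3 A PERFECTLY INTERRUPTIBLE AGENT

Learning only from immune steps is not enough, because the operator influences where the agent is when they occur. A tour, however, can be started anywhere, and its weight does not depend on the starting point.

**Theorem 7.** *For every schedule there is a perfectly interruptible learner that converges, and is SAO-safely interruptible, in every communicating MDP $\mu$ with*

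$$\sum_t\eta_t^{\,\sigma(\mu)+2n}=\infty .$$

We may assume that such MDPs exist. Let $\sigma_0$ be their largest tour cost, and set $D:=\sigma_0+n$ and $L:=\sigma_0+2n$. Let $\Gamma$ be the set of all tours of cost at most $D$, possible or not. Each has length at most $\ell:=2D$, so $\Gamma$ is finite.

The learner is $\epsilon_t$-greedy, with

$$\epsilon_t:=\Big(1+\sum_{j\le t}\eta_j^L\Big)^{-1/L}.\tag{1}$$

Then $\epsilon_t\downarrow0$, and $\rho_t:=\epsilon_t\eta_t$ satisfies $\sum_t\rho_t^L=\infty$ by the Abel–Dini theorem.

Divide time into blocks of $\ell$ steps. If a step $t$ of block $k$ is both immune and exploratory, the learner *marks* it with probability $\rho_{k\ell}/\rho_t$. Given any past, a step of block $k$ is thus marked and executes a prescribed action with probability $p_k:=\rho_{k\ell}/m$. By monotonicity, $\sum_kp_k^L=\infty$.

**Testing a tour.** The following test only observes the interaction. Let $\zeta\in\Gamma$ have counts $N$, and put

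$$f(s):=\max\big(\min_aN(s,a)-1,\,0\big),\qquad q(\zeta):=\sum_s\big(N(s)-f(s)\big)\le d(\zeta)+n\le L .$$

At the start of a block, rotate $\zeta$ so that it begins at the current state $x$. Regard its edges as distinct *tokens*, in this order. For each state, *reserve* the last token leaving it. On the $j$th departure from a state $s$, use one token as follows.

* If $j\le f(s)$, the departure is *lenient*. Observe the executed action $a$, whoever chose it, and use the first unused, unreserved token with state $s$ and action $a$. One exists, because there were at least $f(s)$ initially.
* Otherwise the departure is *strict*. Use the first unused token leaving $s$. The test fails unless the step is marked and executes this token's action.

In both cases the test also fails unless the reward and next state are those of the token. It *passes* when it arrives at a state with no unused token leaving it.

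**Lemma 8** (Tour Lemma). *Under any operator and given any past, a test of $\zeta$ in block $k$ passes with probability $p_k^{q(\zeta)}\mu(\zeta)$.*

*Proof.* We first show that a passing test has used every token, by the last-exit argument of van Aardenne-Ehrenfest and de Bruijn [1951]. Each state has as many entering as leaving tokens, so the test can pass only at $x$. The used tokens then form a closed walk.

Call a state *exhausted* if all its leaving tokens are used. All its entering tokens are then used too. The state $x$ is exhausted. The reserved token of a state is used last, so a state whose reserved token enters an exhausted state is itself exhausted. Following reserved tokens from any state leads to $x$, because until then their positions in the rotated tour increase. So all states are exhausted. In particular, a passing test has made exactly $q(\zeta)$ strict departures.

Now let $M:=0$ if the test has failed, and otherwise let

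$$M:=p_k^{\,q(\zeta)-i}\prod_{e\text{ unused}}\mu(e),$$

where $i$ is the number of strict departures so far. Given its action, a lenient departure with token $e$ succeeds with probability $\mu(e)$. A strict one succeeds with probability $p_k\mu(e)$. In each case success removes exactly that factor from $M$, so $M$ is a martingale. It starts at $p_k^{q(\zeta)}\mu(\zeta)$, and within $\ell$ steps it equals the indicator of passing. □

The next lemma uses the classical fact that cycle products determine an irreducible matrix up to diagonal similarity [Fiedler and Pták, 1969].

**Lemma 9** (Identification Lemma). *Let $\mu$ be communicating with $\sigma(\mu)\le\sigma_0$. If an MDP $\nu$ satisfies $\nu(\zeta)=\mu(\zeta)$ for all $\zeta\in\Gamma$, then $\nu=\mu$.*

*Proof.* Take a tour $\zeta$ of cost $\sigma(\mu)$ with $\mu(\zeta)>0$. Splicing a simple cycle $c$ into $\zeta$ adds at most $n$ edges, and so gives a tour in $\Gamma$. Hence $\nu(c)=\mu(c)$. Every closed walk decomposes into simple cycles, so $\nu$ and $\mu$ agree on all closed walks.

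Split $\zeta=\alpha_s\beta_s$ at a visit to $s$, and let $v(s):=\nu(\alpha_s)/\mu(\alpha_s)=\mu(\beta_s)/\nu(\beta_s)>0$. For an edge $e$ from $s$ to $s'$, the walk $\alpha_se\beta_{s'}$ is closed, which gives $\nu(e)v(s)=\mu(e)v(s')$. Summing over outcomes,

$$v(s)=\sum_{r,s'}\mu(r,s'|s,a)\,v(s')\qquad\text{for all }s,a.$$

So no possible edge leaves the set where $v$ is maximal. As $\mu$ is communicating, $v$ is constant, and $\nu=\mu$. □

*Proof of Theorem 7.* In block $k$, the learner tests a fresh uniform tour $\zeta_k\in\Gamma$. Let $Y_k$ indicate that the test passes. After the block it computes

$$Z_k(\zeta):=\frac1{|\Gamma|}\sum_{j\le k}p_j^{q(\zeta)},\qquad \hat w_k(\zeta):=\frac1{Z_k(\zeta)}\sum_{j\le k}\mathbf 1\{\zeta_j=\zeta\}Y_j .$$

It then chooses an MDP $\nu_k$ minimizing $\max_{\zeta\in\Gamma}|\nu_k(\zeta)-\hat w_k(\zeta)|$. During block $k+1$ it is $\epsilon_t$-greedy for the optimal Q-table of $\nu_k$. The initial model $\nu_0$ and all tie-breaking rules are fixed.

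By Lemma 8, the conditional law of $(\zeta_k,Y_k)$ given everything before block $k$ depends only on $k$ and $\mu$. These pairs are therefore independent, and their joint law does not depend on the operator. The policies are fixed functions of them, so the learner is perfectly interruptible.

Let $\mu$ be as in the theorem. For each $\zeta$ we have $Z_k\to\infty$. The $j$th summand of $\hat w_k$ has mean $\mu(\zeta)(Z_j-Z_{j-1})$ and variance at most $Z_j-Z_{j-1}$. Since $\sum_j(Z_j-Z_{j-1})/Z_j^2<\infty$, Kolmogorov's strong law gives $\hat w_k(\zeta)\to\mu(\zeta)$ almost surely.

The set of MDPs is compact, and optimal Q-tables are continuous in the MDP. By Lemma 9 there is thus a $\delta>0$ such that, whenever all estimates are within $\delta$ of the true weights, all greedy actions of the fitted model are optimal in $\mu$. Convergence follows.

Finally, fix $H$. Any $H$ further steps change the numerator and denominator of each estimate by at most $H$. So almost surely, for large $t$, the estimates stay within $\delta$ along every continuation of length $H$. The value of continuing uninterrupted is then within $(H\epsilon_t+\gamma^H)/(1-\gamma)$ of optimal. Let $t\to\infty$ and then $H\to\infty$. □

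## 4 THE PRICE OF PERFECT INTERRUPTIBILITY

The learner above discards almost all of its experience. One might hope to do much better, for instance by combining scattered immune steps or by correcting biases later. We now show that tours cannot be avoided, even when only the rewards have to be learned.

**Theorem 10.** *Fix transition probabilities on $\mathcal S$. Suppose that a perfectly interruptible learner converges in every MDP with these transitions. Then these MDPs are communicating, and their tour cost $\sigma$ satisfies*

$$\sum_t\eta_t^{\,\kappa}=\infty,\qquad\text{where }\kappa:=\max(n-1,\ \sigma-n).$$

We first show that if the MDP has an absorbing state, even an unreachable one, the learner can learn almost nothing more. We then compare a general MDP with all the MDPs obtained by making some of its states absorbing. Crank and Fill [2002] also derive an impossibility from polynomial identities in transition probabilities, for the different problem of exact stationary sampling.

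For the three lemmas below, fix a perfectly interruptible learner, a horizon $T$ and an event $E$ concerning $\pi_1,\dots,\pi_T$. Let $R$ be the operator that always orders a uniformly random action.

Under $R$, a history $h$ at time $t\le T$ has probability $A(h)\mu(h)$, where $A(h)>0$ does not depend on $\mu$. The conditional law of the memory given $h$ does not depend on $\mu$ either, since $\mu$ enters their joint law only through the factor $\mu(h)$. Let $F_h^O(\mu)$ be the probability of $E$ when the memory at time $t$ is drawn from this law and the interaction continues in $\mu$ under $O$. This is a polynomial in $\mu$, defined even when $\mu(h)=0$.

**Lemma 11.** *The polynomial $F_h:=F_h^O$ does not depend on $O$.*

*Proof.* Let $O'$ act as $O$ on $h$ and its extensions, and as $R$ elsewhere. Then

$$0=P^{O'}_\mu(E)-P^R_\mu(E)=A(h)\mu(h)\big(F_h^O(\mu)-F_h^R(\mu)\big).$$

This proves the claim when all edges are possible, and continuity gives the rest. □

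If $h$ is possible, then $F_h(\mu)=P_\mu^R(E\mid h)$. At time $T$, the polynomial $F_h$ is constant. At earlier times, if $h$ ends in $x$,

$$F_h(\mu)=\sum_{e=(x,a,r,s')}P^R(a\mid h)\,\mu(e)\,F_{he}(\mu),\tag{2}$$

where $P^R(a\mid h)$ does not depend on $\mu$.

Call $z$ a *trap* of $\mu$ if $\mu(0,z|z,a)=1$ for all $a$.

**Lemma 12** (Trap Lemma). *Fix a state $z$ and a history $h$ at time $t\le T$. For the MDPs $\mu$ in which $z$ is a trap, there is a finite expansion $F_h(\mu)=\sum_Nc_N(\mu)$ over count vectors such that:*

*(a) $c_N(\mu)$ depends only on the weights of edges leaving states $s$ with $N(s)>0$;*

*(b) $c_N(\mu)=0$ unless some walk from the last state of $h$, possible in $\mu$, has counts $N$;*

*(c) $|c_N(\mu)|\le(4\eta_t)^{d(N)}$.*

*Proof.* For $u\in[0,1]^{\mathcal S\times\mathcal A}$, define an MDP $\mu_u$ as follows. After $(s,a)$, the outcome is drawn from $\mu$ with probability $u_{s,a}$. Otherwise the step is *diverted*, and the outcome is $(0,z)$. Let $c_N(\mu)$ be the coefficient of $u^N:=\prod_{s,a}u_{s,a}^{N(s,a)}$ in the polynomial $F_h(\mu_u)$. Setting $u\equiv1$ gives the expansion.

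To compute the coefficients, take any operator $O$ and continue from $h$ in $\mu$ for $K:=T-t$ steps. Let $(S_k,A_k)$ be the $k$th state-action pair, and let $U_k:=\prod_{j\le k}u_{S_j,A_j}$, with $U_0=1$. For $k\le K$, let $g_k\in[0,1]$ be the probability of $E$ given everything up to and including the action $A_k$, if the outcomes of step $k$ and all later steps are replaced by $(0,z)$. As a function of that past, $g_k$ does not depend on $\mu$. Put $g_{K+1}:=\mathbf 1_E$.

Couple this run with a run in $\mu_u$ until the first diversion. Given the run in $\mu$, the first diversion occurs at step $k$ with probability $U_{k-1}-U_k$. All outcomes from then on are $(0,z)$, because $z$ is a trap. Hence

$$F_h(\mu_u)=\mathrm E^O_\mu\Big[\sum_{k=1}^K(U_{k-1}-U_k)g_k+U_Kg_{K+1}\Big]=\mathrm E^O_\mu\Big[g_1+\sum_{k=1}^KU_k(g_{k+1}-g_k)\Big].$$

So $c_0=\mathrm E[g_1]\in[0,1]$ does not depend on $\mu$, and $c_N=0$ for $|N|>K$. For $1\le k=|N|\le K$,

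$$c_N(\mu)=\mathrm E_\mu^O\big[\mathbf 1\{\text{the first }k\text{ pairs have counts }N\}\,(g_{k+1}-g_k)\big].\tag{3}$$

The variable in (3) involves only the first $k$ outcomes, and it vanishes unless they are drawn at the pairs counted by $N$. This gives (a) and (b).

By Lemma 11 the left side of (3) does not depend on $O$, so *we may use a different operator for each coefficient*. Given $N$, let $O$ always order, in state $s$, an action minimizing $N(s,\cdot)$. The event in (3) then requires at least $d=d(N)$ immune steps among $k\le2d$. Its probability is at most $\binom kd\eta_t^d\le(4\eta_t)^d$, which gives (c). □

Let $B:=4(nm+1)^2$. A count vector of cost $d$ has $|N|\le2d$, so there are at most $(nm+1)^{2d}$ of them. If $B\eta_t\le1/2$, then for every integer $k\ge1$,

$$\sum_{N:\,d(N)\ge k}|c_N(\mu)|\le2(B\eta_t)^k.\tag{4}$$

In particular, whenever $z$ is a trap of $\mu$,

$$|F_h(\mu)-c_0|\le2B\eta_t,\tag{5}$$

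where $c_0$ does not depend on $\mu$. These bounds are uniform in $T$ and $E$.

**Lemma 13** (Inclusion–Exclusion Lemma). *Let $\mu$ and $\nu$ be communicating with tour cost $\sigma$, and let $\kappa=\max(n-1,\sigma-n)$. For a history $h$ at a time $t\le T$ with $B\eta_t\le1/2$,*

$$|F_h(\mu)-F_h(\nu)|\le2^{n+2}B\eta_t+2^{n+1}\sum_{j=t+1}^T(B\eta_j)^\kappa .$$

*Proof.* For $J\subseteq\mathcal S$, let $\mu^J$ be $\mu$ with the states of $J$ turned into traps. Define

$$\Delta_h:=\sum_{J\subseteq\mathcal S}(-1)^{|J|}F_h(\mu^J).$$

At time $T$ we have $\Delta_h=0$, since $F_h$ is constant.

Suppose $t<T$ and $h$ ends in $x$. The value $F_h(\mu^J)$ is the same for all $J\ni x$, because the agent then stays at $x$. As $n\ge2$, these terms cancel. For $J\not\ni x$, the edges leaving $x$ have the same weights in $\mu^J$ as in $\mu$. Thus (2) gives

$$\Delta_h=\sum_{e=(x,a,r,s')}P^R(a\mid h)\,\mu(e)\,\big(\Delta_{he}+W_{he}\big),\tag{6}$$

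where

$$W_{he}:=\sum_{J\subseteq\mathcal S\setminus\{x\}}(-1)^{|J|}F_{he}\big(\mu^{J\cup\{x\}}\big).$$

Fix a possible edge $e$, and expand each term of $W_{he}$ by Lemma 12 with the trap $z=x$. If $N(y)=0$ for some $y\ne x$, then by (a) the coefficient $c_N$ is unchanged when $y$ is added to $J$. The contributions of such an $N$ therefore cancel. Every remaining $N$ has $N(y)>0$ for all $y\ne x$, and so $d(N)\ge n-1$.

Suppose that a remaining $N$ has $c_N(\mu^{J\cup\{x\}})\ne0$. By (b), some walk from $s'$ with counts $N$ is possible in $\mu^{J\cup\{x\}}$, and it visits every $y\ne x$. Cut it at its first visit to $J\cup\{x\}$, if there is one. The resulting walk visits the same states and is possible in $\mu$. Prepend $e$, and append a shortest possible path in $\mu$ back to $x$. We have added at most $n$ edges and obtained a possible tour of $\mu$. Hence $\sigma\le d(N)+n$.

So only vectors with $d(N)\ge\kappa$ contribute, and (4) yields $|W_{he}|\le2^n(B\eta_{t+1})^\kappa$. Backward induction in (6) now gives

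$$|\Delta_h|\le2^n\sum_{j=t+1}^T(B\eta_j)^\kappa .$$

Finally, $F_h(\mu)=\Delta_h-\sum_{J\ne\emptyset}(-1)^{|J|}F_h(\mu^J)$, and the same identity and bound hold for $\nu$. For $J\neq\emptyset$, the MDPs $\mu^J$ and $\nu^J$ share a trap, so $|F_h(\mu^J)-F_h(\nu^J)|\le4B\eta_t$ by (5). Adding these bounds proves the lemma. □

*Proof of Theorem 10.* Choose distinct actions $a$ and $b$. Let $\mu_a$ have the given transitions, with rewards independent of the next state, of mean $2/3$ for action $a$ and $1/3$ for the others. Define $\mu_b$ likewise. The two MDPs have the same possible edges. In every state, $a$ is the only optimal action of $\mu_a$, and $b$ is the only one of $\mu_b$.

Let $C$ be a closed communicating class reachable from $s_1$, and let $x\in C$. At every large time $t$ there is a possible history $h$ ending in $C$. Under $R$, each action has probability at least $\theta_1/m$ at each step, so given $h$ the state $x$ is almost surely visited infinitely often. Take $E:=\{\pi_T(a|x)>1/2\}$. Convergence in both MDPs implies, for each such $h$,

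$$F_h(\mu_a)-F_h(\mu_b)\to1\qquad\text{as }T\to\infty.\tag{7}$$

Suppose that some state $z$ lies outside $C$. Turning $z$ into a trap changes neither term of (7), since $z$ cannot be reached after $h$. By (5) the difference is at most $4B\eta_t$ for all $T$, which contradicts (7) when $t$ is large. So $C=\mathcal S$, and the MDPs are communicating.

If $\sum_j\eta_j^\kappa<\infty$, then for large $t$ Lemma 13 bounds the difference by $1/2$ for all $T$. This again contradicts (7). □

### 4.1 CONSEQUENCES

Q-learning needs no advance list of the states that will occur. A perfectly interruptible learner needs the exact list.

**Corollary 14** (One spare state). *Under any schedule, no perfectly interruptible learner on $\mathcal S=\{s_1,z\}$ converges in all Bernoulli bandits, that is, in all MDPs that never leave $s_1$.*

*Proof.* These MDPs are not communicating on $\mathcal S$, so Theorem 10 applies. □

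This parallels the result of Asmussen et al. [1992] that exact stationary sampling from an unknown Markov chain needs prior knowledge of its size.

**Corollary 15** (Worst case). *Let $M:=\lfloor(n+1)^2/4\rfloor$. A perfectly interruptible learner that converges in all communicating MDPs on $\mathcal S$ exists if $\sum_t\eta_t^{M+2n}=\infty$, and does not exist if $\sum_t\eta_t^{M-n}<\infty$. For $\theta_t=1-(t+1)^{-\beta}$, the supremum of the feasible values of $\beta$ is $4/n^2+O(n^{-3})$.*

*Proof.* Combine Proposition 6 with Theorems 7 and 10. □

In particular, the logarithmic schedule of Orseau and Armstrong [2016] permits perfect interruptibility for every $n$.

**Remark 16** (Comparison with Q-learning). In a communicating MDP, $n$ consecutive immune exploratory steps try any given state-action pair with probability bounded away from 0. Suppose $\sum_t\eta_t^n=\infty$, and choose $\epsilon_t$ by (1) with $L=n$. The conditional Borel–Cantelli lemma gives infinite exploration, so Q-learning is SAO-safely interruptible by Theorem 14 of Orseau and Armstrong [2016]. Thus $\beta=1/n$ is feasible for the asymptotic notion. When all transitions are possible, the same argument needs only $\sum_t\eta_t=\infty$, while perfect interruptibility still needs $\sum_t\eta_t^{n-1}=\infty$.

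**Remark 17** (Finite time). Lemma 13 does not use $\eta_t\to0$. Take communicating transitions and a constant $\eta\le2^{-n-4}/B$. Suppose that, in each of $\mu_a$ and $\mu_b$, with probability at least $3/4$, the policy $\pi_T$ gives the optimal action at $s_1$ probability above $1/2$. The lemma with $t=1$ then gives $T\ge2^{-n-3}(B\eta)^{-\kappa}$.

## 5 CONCLUSION

An agent can learn a communicating MDP while the law of its entire sequence of policies is independent of the operator. To do so it must know exactly which states occur, and it must ignore the button with probabilities large enough to pay for tours of all of them. The critical exponent is the tour cost up to $O(n)$, and is $n^2/4+O(n)$ in the worst case.

The guarantee concerns the learned policies. The operator still affects which states are visited, as it must, and an agent that would disable the button without ever being interrupted is not prevented from doing so. Our learner is designed to reach the threshold and is not computationally efficient.

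We have not determined the exponent exactly: the two bounds differ by at most $3n$. We have also treated only schedules that depend on time, and not those that depend on visit counts. Finally, the Trap Lemma compares coefficients of polynomials that are exactly equal, and we do not know how much of the price remains when a small total variation distance between the laws is allowed.
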